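\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage[margin=2cm]{geometry}

\newtheorem{Proposition}{Proposition}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\re}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\bb}{\boldsymbol\beta}
\newcommand{\bt}{\boldsymbol\theta}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\phiS}{\phi_{\mathrm S}}
\allowdisplaybreaks

\title{The best robustness--efficiency trade-off in well-posed\\ Bayesian heavy-tailed linear regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In Bayesian Student-$t$ linear regression, the degrees of freedom $\gamma$ determine both the resistance to outliers and the efficiency under normal errors. We ask whether another error density with the same tail index can be more efficient while retaining, like the Student, a unique pseudo-true parameter for every error distribution. For $\gamma=1$ there is almost nothing to gain: no such model is $62\%$ efficient, and the Cauchy model reaches about $60\%$. For $\gamma\geq4$ we give an explicit density that outperforms the Student and whose relative asymptotic variance is within $\ee^{-\gamma}$ of the optimum. As $\gamma\to\infty$, the smallest possible excess variance is asymptotic to $16(2\pi)^{-1/2}\gamma^{-3/2}\ee^{-\gamma/2}$, against $6/\gamma^2$ for the Student.
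\end{abstract}

\section{Introduction}\label{sec:intro}

Consider observations $y_1,\ldots,y_n\in\re$ and covariate vectors $\bx_1,\ldots,\bx_n\in\re^p$ whose first components equal $1$. They are analysed with the model $Y_i=\bx_i^T\bb+\sigma\varepsilon_i$, in which the errors are independent and have a probability density function (PDF) $f$ chosen by the user. A prior density $\pi$ leads to the posterior density
\begin{equation}\label{eq:post}
 \pi(\bb,\sigma\mid\mathbf y)\propto\pi(\bb,\sigma)\prod_{i=1}^n\frac1\sigma f\left(\frac{y_i-\bx_i^T\bb}{\sigma}\right),\qquad \bb\in\re^p,\ \sigma>0.
\end{equation}

The usual robust choice of $f$ is the Student PDF with $\gamma$ degrees of freedom \citep{west}. \citet{gh} quantified its benefit and its cost. A distant outlier affects the posterior only through a factor $\sigma^\gamma$, called its \emph{trace}, provided that the proportion of outliers is below roughly $1/(\gamma+1)$. In return, under normal errors, the asymptotic variance of the posterior mean of $\bb$ is that of ordinary least squares (OLS) multiplied by a factor $\phiS(\gamma)>1$. They concluded in favour of values of $\gamma$ near $4$. Later work has considered selecting $\gamma$ from the data \citep{ng}, which amounts to choosing a point on this trade-off curve. Our question is whether the curve itself can be improved.

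The robustness side depends only on the tails. For a class of proper priors, \citet{gagnon25} obtained the same trace and the same proportion for every symmetric unimodal $f$ with $f(y)\sim C|y|^{-\gamma-1}$. Such a PDF can be proportional to the normal one on an arbitrarily long interval, so the trade-off disappears if nothing else is required. But the Student model has a further property: its pseudo-true parameter, meaning the minimizer of the Kullback--Leibler divergence from the true distribution, is unique whatever the continuous error distribution. This follows from the uniqueness of Student location and scale estimates, due to \citet{copas} and \citet{kt} for samples and to \citet{dsw} and \citet{dps} for general distributions. Uniqueness is assumed in the large-sample theory of \citet{bm}, on which the efficiency calculation rests, and without it the posterior distribution may never settle \citep{berk}. We call a model with this property \emph{well posed}, and we look for the most efficient well-posed model with a given trace.

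In Section~\ref{sec:wp}, we note that a well-posed model must have $\gamma\geq1$, and we introduce a PDF $f_\gamma$ that is normal on $[-\sqrt\gamma,\sqrt\gamma]$ and has explicit tails. We prove that it is well posed and that no well-posed PDF with the same trace has a longer normal centre. Attaching heavy tails to a normal centre is an idea of \citet{huber}, also used by \citet{desgagne}; here the tails are dictated by well-posedness. The uniqueness argument of \citet{kt} cannot be used, because it rests on an identity that characterizes the Student family \citep{ktv}.

In Section~\ref{sec:rob}, we check that $f_\gamma$ satisfies the robustness theorem of \citet{gh} under unchanged conditions.

Section~\ref{sec:eff} contains our main results. We bound from below the asymptotic variance of every well-posed model. The bound shows that the Cauchy model is nearly optimal for $\gamma=1$, and that for $\gamma\geq4$ the Student model is suboptimal while $f_\gamma$ is optimal up to $\ee^{-\gamma}$. Numerically, $f_4$ is as efficient as the Student PDF with $10$ degrees of freedom, yet it handles a proportion of outliers of $1/5$ instead of $1/11$.

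The closest results that we know of concern other classes of estimators. \citet{hossjer} showed that S-estimators with breakdown point $1/2$ are at most $33\%$ efficient, and \citet{roy} derived optimal trade-offs for minimum-divergence estimators. Procedures that estimate the scale separately can combine high breakdown point and high efficiency \citep{yohai}, but they do not arise from a likelihood as in \eqref{eq:post}. All proofs are in Appendix~\ref{sec:proofs}.

\section{Well-posedness}\label{sec:wp}

For a positive PDF $f$, write $\rho:=-\log f$, $\psi:=\rho'$ and $\chi(y):=y\psi(y)$. For $\gamma>0$, let $\mathcal F_\gamma$ be the set of even, positive and continuously differentiable PDFs such that
\[
 \psi(y)>0\quad\text{for }y>0,\qquad \lim_{y\to\infty}\chi(y)=\gamma+1,
\]
and such that $\psi$ is continuously differentiable outside a finite set, with $(1+y^2)\psi'(y)$ bounded. The Student PDF belongs to $\mathcal F_\gamma$. Integrating $\psi$ shows that every member has trace $\sigma^\gamma$:
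\begin{equation}\label{eq:trace}
 \lim_{|y|\to\infty}\frac{\sigma^{-1}f((y-\mu)/\sigma)}{f(y)}=\sigma^\gamma .
\end{equation}

Suppose that the data are independent copies of $(Y,\bX)$, where $Y=\bX^T\bb_0+\sigma_0\varepsilon$ and the error $\varepsilon\sim P$ is independent of $\bX$. We assume that $\E\log(1+|\varepsilon|)<\infty$, that $\E\|\bX\|^2<\infty$, and that the components of $\bX$ other than the first have a joint density. The pseudo-true parameters are the minimizers of
\[
 K(\bb,\sigma):=\log\sigma+\E\,\rho\left(\frac{Y-\bX^T\bb}{\sigma}\right)
 =\log\sigma_0+\E\,k_P\left(\frac{\bX^T(\bb-\bb_0)}{\sigma_0},\frac{\sigma}{\sigma_0}\right),
\]
where
\[
 k_P(\mu,\sigma):=\log\sigma+\int\rho\left(\frac{y-\mu}{\sigma}\right)P(\mathrm dy).
\]
Because there is an intercept, $(\bb,\sigma)$ minimizes $K$ exactly when the argument of $k_P$ above minimizes $k_P$ almost surely. Thus $K$ has a unique minimizer if and only if $k_P$ does, and the slopes of that minimizer are then the true ones.

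We say that $f$ is \emph{well posed} if $k_P$ has exactly one minimizer whenever $P$ is a finite mixture of normal distributions. The set of well-posed members of $\mathcal F_\gamma$ is denoted by $\mathcal U_\gamma$. Requiring uniqueness only for normal mixtures makes our lower bounds stronger, and the PDF that we propose has uniqueness in far greater generality. By the results cited in Section~\ref{sec:intro}, the Student PDF belongs to $\mathcal U_\gamma$ for $\gamma\geq1$. A two-cluster example in the spirit of \citet{fd} excludes all heavier tails.

\begin{Proposition}\label{prop:heavy}
Let $f$ be an even positive PDF that is non-increasing on $[0,\infty)$. If $\rho(y)/\log y\to\gamma+1$ as $y\to\infty$, with $0\leq\gamma<1$, then $f$ is not well posed.
\end{Proposition}

The case $\gamma=0$ covers the wholly robust log-Pareto-tailed models of \citet{desgagne} and \citet{gdb}. A trace is therefore unavoidable in a well-posed model.

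Two clusters also indicate how to design an efficient PDF. Take $x,w>0$, and let $P$ put mass $1-q$ at $-x$ and mass $q$ at $w$. The point $(0,1)$ is stationary for $k_P$ when
\begin{equation}\label{eq:pair}
 (1-q)\psi(x)=q\psi(w)=\frac1{x+w}.
\end{equation}
If $q<1/(\gamma+1)$, then $k_P$ is unbounded below, because it pays to treat the smaller cluster as outlying. We will show that a well-posed model cannot have a stationary point in that situation. For the normal score $\psi(y)=y$, equation \eqref{eq:pair} gives $q=1/(1+w^2)$, so this score can be kept only up to $w=\sqrt\gamma$. We keep it that far, and from there on impose \eqref{eq:pair} with $q=1/(\gamma+1)$ and $\psi(x)=x$. This gives the odd function $\psi_\gamma$ with $\psi_\gamma(y)=y$ on $[0,\sqrt\gamma]$ and
\begin{equation}\label{eq:score}
 \psi_\gamma(y)\left(y+\frac{\psi_\gamma(y)}{\gamma}\right)=\gamma+1,\quad \psi_\gamma(y)>0,\qquad y\geq\sqrt\gamma .
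\end{equation}
It is the score of the PDF
\[
 f_\gamma(y)\propto
 \begin{cases}
  \exp(-y^2/2)&\text{if }|y|\leq\sqrt\gamma,\\[2pt]
  v(y)^{\gamma+1}\exp\{(v(y)^2-\gamma-1)/2\}&\text{if }|y|>\sqrt\gamma,
 \end{cases}
 \qquad v(y):=\frac{\sqrt\gamma}{2}\left(\sqrt{y^2+4+\frac4\gamma}-|y|\right).
\]

\begin{Theorem}\label{thm:density}
Let $\gamma\geq\sqrt2$.
\begin{description}
\item[(a)] Take $f=f_\gamma$. If $P$ is not supported on three points and has no atom of mass $\gamma/(\gamma+1)$ or more, then $k_P$ has exactly one stationary point, which is its global minimizer. In particular, $f_\gamma\in\mathcal U_\gamma$.
\item[(b)] If $f\in\mathcal U_\gamma$ is proportional to $\exp(-y^2/2)$ on $[-\tau,\tau]$, then $\tau\leq\sqrt\gamma$, with equality only for $f=f_\gamma$.
\end{description}
\end{Theorem}

Applied to an empirical distribution, Result (a) shows that the location--scale likelihood is unimodal for every sample of at least four distinct observations. For $p\geq2$ the uniqueness concerns $K$; as with the Student model, it does not rule out several modes in a finite-sample regression likelihood.

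\section{Robustness}\label{sec:rob}

We now adopt the framework of \citet{gh}. The sample size and covariates are fixed, and any $p$ of the vectors $\bx_i$ are linearly independent. The observations are $y_i=a_i+b_i\omega$ with $\omega\to\infty$, and $\mathrm O:=\{i:b_i\neq0\}$ indexes the outliers.

\begin{Proposition}\label{prop:rob}
Let $f=f_\gamma$ for an integer $\gamma\geq2$. Suppose that $\pi(\bb,\sigma)\leq\max(C,C/\sigma)$ for a constant $C$, and that $|\mathrm O^{\mathsf c}|\geq\max\{n/2+p-1/2,\ |\mathrm O|\gamma+p+2\}$. As $\omega\to\infty$, the posterior distribution converges in total variation to the distribution with density proportional to
\begin{equation}\label{eq:limit}
 \pi(\bb,\sigma)\,\sigma^{|\mathrm O|\gamma}\prod_{i\in\mathrm O^{\mathsf c}}\frac1\sigma f\left(\frac{y_i-\bx_i^T\bb}{\sigma}\right).
\end{equation}
\end{Proposition}

The trace and the conditions are those of the Student model. Since $f_\gamma(y)\sim C|y|^{-\gamma-1}$, Theorem~1 of \citet{gagnon25} also applies, and it covers non-integer $\gamma$ for the priors considered there. Both results concern distant outliers; we do not compare the influence of observations at moderate distances.

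\section{Efficiency}\label{sec:eff}

We return to the framework of Section~\ref{sec:wp}, with $P$ standard normal. Let $g$ be the standard normal PDF and $Z\sim g$. For $f\in\mathcal U_\gamma$, symmetry implies that the minimizer of $k_P$ has the form $(0,\sigma_f)$. Define
\[
 \tilde\psi(y):=\frac1{\sigma_f}\psi\left(\frac y{\sigma_f}\right),\qquad \phi_f:=\E[\tilde\psi(Z)^2].
\]
Stationarity in $\sigma$ and an integration by parts give
\begin{equation}\label{eq:stein}
 \E[Z\tilde\psi(Z)]=\E[\tilde\psi'(Z)]=1 .
\end{equation}
The next result identifies $\phi_f$ as the asymptotic variance relative to OLS, so that the efficiency is $1/\phi_f$.

\begin{Proposition}\label{prop:clt}
Let $f\in\mathcal U_\gamma$, and let $\pi$ be positive and continuous with $\pi(\bb,\sigma)\leq\max(C,C/\sigma)$. The posterior mean $\hat\bb_n$ satisfies, in distribution,
\[
 \sqrt n(\hat\bb_n-\bb_0)\to\mathcal N\left(\mathbf 0,\ \phi_f\,\sigma_0^2\,\E[\bX\bX^T]^{-1}\right).
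\]
\end{Proposition}

For the Student PDF, $\phi_f$ is the factor $\phiS(\gamma)$ of \citet{gh}. The best possible trade-off is described by
\[
 \phi^*(\gamma):=\inf\{\phi_f:f\in\mathcal U_\gamma\},\qquad\gamma\geq1 .
\]
We first give a lower bound that holds for every $\gamma$. We write $z_+:=\max(z,0)$.

\begin{Theorem}\label{thm:lower}
For all $\gamma\geq1$ and $\lambda>0$, we have $\phi^*(\gamma)\geq2\lambda-4\int_0^\infty J(u)\dd u$, where
\[
 J(u):=\sup_{a\geq0}\left\{\int_{-\infty}^{(\gamma+1)/u-a}(\lambda y-u)_+\,g(y)\dd y-\frac1\gamma\int_a^\infty\left(\frac u\gamma-\lambda y\right)_+g(y)\dd y\right\}.
\]
\end{Theorem}

The two integrals express an exchange forced by \eqref{eq:pair}. The score can stay at level $u$ further into the tail only if it reaches level $u/\gamma$ closer to the origin, and this distorts it where most normal observations lie. Evaluating the exchange locates the optimal curve.

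\begin{Theorem}\label{thm:frontier}\leavevmode
\begin{description}
\item[(a)] For $\gamma=1$, we have $1.62<\phi^*(1)\leq\phiS(1)\approx1.67$.
\item[(b)] For every $\gamma\geq4$,
\[
 \phi_{f_\gamma}-\ee^{-\gamma}\leq\phi^*(\gamma)\leq\phi_{f_\gamma}<\phiS(\gamma).
\]
\item[(c)] As $\gamma\to\infty$,
\[
 \phi^*(\gamma)-1\sim\phi_{f_\gamma}-1\sim\frac{16}{\sqrt{2\pi}}\,\gamma^{-3/2}\ee^{-\gamma/2},\qquad\text{whereas}\qquad\phiS(\gamma)-1\sim\frac6{\gamma^2}.
\]
\end{description}
\end{Theorem}

Result (a) shows that the low efficiency of the Cauchy model is shared by all well-posed models with the smallest possible trace. Since $1.62>\pi/2$, each of them is less efficient than least absolute deviations.

Results (b) and (c) show that, for larger $\gamma$, most of the loss of the Student model can be avoided. Suppose that a small excess variance $\delta$ is acceptable. The Student family then handles a proportion of outliers $1/(\gamma+1)\sim\sqrt{\delta/6}$, whereas the family $f_\gamma$ handles a proportion asymptotic to $1/(2\log(1/\delta))$.

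Table~\ref{tab} gives numerical values. At $\gamma=4$, the excess variance falls from $12\%$ to about $3\%$. Evaluating the bound \eqref{eq:gap} in the proof indicates that no well-posed model goes below $2\%$.

\begin{table}[ht]
\centering
\begin{tabular}{lcccc}
\toprule
$\gamma$ & 1 & 2 & 4 & 10\\
\midrule
$1/(\gamma+1)$ & $1/2$ & $1/3$ & $1/5$ & $1/11$\\
$\phiS(\gamma)$ & 1.67 & 1.29 & 1.12 & 1.03\\
$\phi_{f_\gamma}$ & -- & 1.19 & 1.03 & 1.001\\
\bottomrule
\end{tabular}
\caption{Approximate asymptotic variances relative to OLS (see Appendix~\ref{sec:num})}\label{tab}
\end{table}

We have not determined $\phi^*(\gamma)$ exactly at a fixed $\gamma$. For $1<\gamma<4$, Theorem~\ref{thm:lower} applies, but we have not estimated its distance from the optimum.

\begin{thebibliography}{99}
\bibitem[Berk(1966)]{berk} Berk, R. H. (1966) Limiting behavior of posterior distributions when the model is incorrect. \emph{Ann. Math. Statist.}, \textbf{37}, 51--58.
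\bibitem[Bunke and Milhaud(1998)]{bm} Bunke, O. and Milhaud, X. (1998) Asymptotic behavior of Bayes estimates under possibly incorrect models. \emph{Ann. Statist.}, \textbf{26}, 617--644.
\bibitem[Copas(1975)]{copas} Copas, J. B. (1975) On the unimodality of the likelihood for the Cauchy distribution. \emph{Biometrika}, \textbf{62}, 701--704.
\bibitem[Desgagn\'e(2015)]{desgagne} Desgagn\'e, A. (2015) Robustness to outliers in location--scale parameter model using log-regularly varying distributions. \emph{Ann. Statist.}, \textbf{43}, 1568--1595.
\bibitem[Dudley et~al.(2009)]{dsw} Dudley, R. M., Sidenko, S. and Wang, Z. (2009) Differentiability of $t$-functionals of location and scatter. \emph{Ann. Statist.}, \textbf{37}, 939--960.
\bibitem[D\"umbgen et~al.(2015)]{dps} D\"umbgen, L., Pauly, M. and Schweizer, T. (2015) M-functionals of multivariate scatter. \emph{Stat. Surv.}, \textbf{9}, 32--105.
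\bibitem[Freedman and Diaconis(1982)]{fd} Freedman, D. A. and Diaconis, P. (1982) On inconsistent M-estimators. \emph{Ann. Statist.}, \textbf{10}, 454--461.
\bibitem[Gagnon(2025)]{gagnon25} Gagnon, P. (2025) Simple proof of robustness for Bayesian heavy-tailed linear regression models. arXiv:2501.06349.
\bibitem[Gagnon et~al.(2020)]{gdb} Gagnon, P., Desgagn\'e, A. and B\'edard, M. (2020) A new Bayesian approach to robustness against outliers in linear regression. \emph{Bayesian Anal.}, \textbf{15}, 389--414.
\bibitem[Gagnon and Hayashi(2023)]{gh} Gagnon, P. and Hayashi, Y. (2023) Theoretical properties of Bayesian Student-$t$ linear regression. \emph{Statist. Probab. Lett.}, \textbf{193}, 109693. arXiv:2204.02299.
\bibitem[H\"ossjer(1992)]{hossjer} H\"ossjer, O. (1992) On the optimality of S-estimators. \emph{Statist. Probab. Lett.}, \textbf{14}, 413--419.
\bibitem[Huber(1964)]{huber} Huber, P. J. (1964) Robust estimation of a location parameter. \emph{Ann. Math. Statist.}, \textbf{35}, 73--101.
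\bibitem[Kent and Tyler(1991)]{kt} Kent, J. T. and Tyler, D. E. (1991) Redescending M-estimates of multivariate location and scatter. \emph{Ann. Statist.}, \textbf{19}, 2102--2119.
\bibitem[Kent et~al.(1994)]{ktv} Kent, J. T., Tyler, D. E. and Vardi, Y. (1994) A curious likelihood identity for the multivariate $t$-distribution. \emph{Comm. Statist. Simulation Comput.}, \textbf{23}, 441--453.
\bibitem[Ng et~al.(2026)]{ng} Ng, A., Zhu, S., Zhang, A. G. and Reid, N. (2026) Robust regression with Student's T: the role of degrees of freedom. arXiv:2603.00269.
\bibitem[Roy et~al.(2026)]{roy} Roy, S., Basu, S., Ghosh, A. and Basu, A. (2026) Universally optimal robustness-efficiency tradeoffs for a general class of minimum divergence estimators. arXiv:2607.04343.
\bibitem[Struwe(2008)]{struwe} Struwe, M. (2008) \emph{Variational Methods}, 4th edn. Springer.
\bibitem[West(1984)]{west} West, M. (1984) Outlier models and prior distributions in Bayesian linear regression. \emph{J. R. Stat. Soc. Ser. B}, \textbf{46}, 431--439.
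\bibitem[Yohai(1987)]{yohai} Yohai, V. J. (1987) High breakdown-point and high efficiency robust estimates for regression. \emph{Ann. Statist.}, \textbf{15}, 642--656.
\end{thebibliography}

\appendix

\section{Proofs}\label{sec:proofs}

\begin{proof}[Proof of Proposition~\ref{prop:heavy}]
Let $P$ be the equal mixture of $\mathcal N(-1,\delta^2)$ and $\mathcal N(1,\delta^2)$. By symmetry, a unique minimizer of $k_P$ would have $\mu=0$. Since $f(y)\leq1/(2|y|)$, we have $k_P(0,\sigma)\geq\E\log(2|1+\delta Z|)$ for all $\sigma$, and this bound tends to $\log2$ as $\delta\to0$. On the other hand, $\rho(y)\leq C+c\log(1+|y|)$ for some $c<2$, so
\[
 k_P(1,\delta)=\log\delta+\tfrac12\E\rho(Z)+\tfrac12\E\rho(Z-2/\delta)\to-\infty .
\]
For small $\delta$, therefore, no minimizer has $\mu=0$.
\end{proof}

The remaining proofs use three lemmas. In the first, $N(\bb):=(1+\|\bb\|^2)^{1/2}$.

\begin{Lemma}\label{lem:coercive}
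Let $f\in\mathcal F_\gamma$, $\delta>0$ and $0<\eta<\gamma/(\gamma+1)$. There are constants $c,C>0$ with the following property. If the distribution of $(Y,\bX)$ satisfies $\mathbb P(|Y-\bX^T\bb|<\delta N(\bb))\leq\eta$ for all $\bb$, then
\[
 \log\sigma+\E\,\rho((Y-\bX^T\bb)/\sigma)\geq c\,(\log N(\bb)+|\log\sigma|)-C\qquad\text{for all }\bb,\sigma .
\]
\end{Lemma}

\begin{proof}
Choose $\alpha$ with $1<\alpha<(1-\eta)(\gamma+1)$. Then $\rho(y)\geq\alpha(1-\eta)^{-1}(\log|y|)_+-C$. Up to an additive constant, the left-hand side is thus at least
\[
 \log\sigma+\alpha(\log(N/\sigma))_+\geq\log N+\min(1,\alpha-1)\,|\log(N/\sigma)| .
\]
The result follows because $\log N+|\log\sigma|\leq2\log N+|\log(N/\sigma)|$.
\end{proof}

By compactness of the unit sphere, the hypothesis holds for some $\delta$ and $\eta$ whenever the supremum of the probabilities that $(Y,\bX)$ lies in a hyperplane through the origin is less than $\gamma/(\gamma+1)$. Taking $\bX=1$, we see that $k_P$ is coercive in $(\mu,\log\sigma)$ if all atoms of $P$ have mass less than $\gamma/(\gamma+1)$. The constants can be taken uniform over any tight family of distributions with uniformly bounded densities.

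Define $S(P):=(\int\psi\dd P,\int(\chi-1)\dd P)$. The point $(0,1)$ is stationary for $k_P$ if and only if $S(P)=\mathbf0$.

\begin{Lemma}\label{lem:global}
Let $f\in\mathcal U_\gamma$. If $P$ has finite support and $S(P)=\mathbf0$, then $(0,1)$ is a global minimizer of $k_P$.
\end{Lemma}

\begin{proof}
We first prove the assertion when $P$ is instead a finite normal mixture. For any such mixture $Q$, let $\theta(Q)$ be the minimizer of $k_Q$ in the coordinates $(\mu,\log\sigma)$. Suppose that $S(P)=\mathbf0$ and $\theta(P)\neq\mathbf0$.

For $v=(m,l)\in\re^2$, let $Q_v:=\mathcal N(m,\ee^{2l})$. By equivariance, $\theta(Q_v)=v+(0,\log\sigma_f)$. The first component of $S(Q_v)$ has the sign of $m$, because $\psi$ is odd and positive on $(0,\infty)$. When $m=0$, the second component tends to $-1$ as $l\to-\infty$ and to $\gamma$ as $l\to\infty$. Hence there is a circle $\Gamma$ that encloses $(0,-\log\sigma_f)$ and on which $S(Q_v)\neq\mathbf0$.

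Consider $H(s,v):=\theta((1-s)P+sQ_v)$ on $[0,1]\times\Gamma$. This map is continuous: the criterion is jointly continuous, its minimizers stay in a compact set by Lemma~\ref{lem:coercive}, and they are unique. It does not vanish for $s=0$, by assumption. It does not vanish for $s>0$ either, because $S((1-s)P+sQ_v)=sS(Q_v)\neq\mathbf0$. But $H(0,\cdot)$ is constant, while $H(1,\cdot)$ winds once around the origin. This is a contradiction.

Now let $P$ have finite support, with $S(P)=\mathbf0$. Take $W>0$ with $\chi(W)>1$. The origin is interior to the triangle with vertices $S(\delta_0)$, $S(\delta_W)$ and $S(\delta_{-W})$. This remains true when the point masses are replaced by three fixed normal distributions with small variance. Let $P_\epsilon:=P*\mathcal N(0,\epsilon^2)$, so that $S(P_\epsilon)\to\mathbf0$ as $\epsilon\to0$. There are then weights $s_\epsilon\to0$ and mixtures $R_\epsilon$ of the three normal distributions such that $S((1-s_\epsilon)P_\epsilon+s_\epsilon R_\epsilon)=\mathbf0$. By the first part, $(0,1)$ minimizes the corresponding criteria, and these converge pointwise to $k_P$.
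\end{proof}

\begin{Lemma}\label{lem:pair}
Let $f\in\mathcal U_\gamma$. For each $w>0$, equation \eqref{eq:pair} has a unique solution $x=x(w)>0$, $q=q(w)\in(0,1)$. Moreover:
\begin{description}
\item[(i)] $x(\cdot)$ is a decreasing involution, and $\chi-1$ is negative on $(0,y_1)$ and positive on $(y_1,\infty)$, where $y_1$ is its fixed point;
\item[(ii)] $q(\cdot)$ is non-increasing and $q(w)\geq1/(\gamma+1)$, so that $(x(w)+w)\psi(w)\leq\gamma+1$;
\item[(iii)] $\psi(y)\geq\psi(w)/\gamma$ whenever $x(w)\leq y\leq w$.
\end{description}
\end{Lemma}

\begin{proof}
Let $T(y):=y-1/\psi(y)$ for $y>0$. Equation \eqref{eq:pair} is equivalent to $T(x)+T(w)=0$ together with $q=1/((x+w)\psi(w))$. The function $T$ is continuous, with limit $-\infty$ at $0$ and $+\infty$ at infinity, so a solution exists. For any solution, $S((1-q)\delta_{-x}+q\delta_w)=\mathbf0$. Use the coordinates $x'=(x+\mu)/\sigma$ and $w'=(w-\mu)/\sigma$. Lemma~\ref{lem:global} then says that $(x,w)$ minimizes
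\[
 F_q(x',w'):=(1-q)\rho(x')+q\rho(w')-\log(x'+w')\quad\text{over }x'+w'>0 .
\]
Letting $w'\to\infty$ gives $q(\gamma+1)\geq1$. Taking $x'=x$ gives
\[
 \ee^{\rho(w')}\geq\ee^{\rho(w)}\left(\frac{x+w'}{x+w}\right)^{1/q},\qquad w'>0 .
\]
The right-hand side is strictly convex in $w'$, and equality holds at $w'=w$. Since $w$ is arbitrary, the positive increasing function $\ee^\rho$ is strictly convex on $(0,\infty)$. Its tangent at $y$ vanishes at $T(y)$, so $T$ is strictly increasing. This proves uniqueness, and also (i), because $T=(\chi-1)/\psi$.

Take $w<w'$, with solutions $(x,q)$ and $(x',q')$. Adding $F_q(x,w)\leq F_q(x',w')$ and $F_{q'}(x',w')\leq F_{q'}(x,w)$ yields
\[
 (q-q')\,[\rho(w')-\rho(w)+\rho(x)-\rho(x')]\geq0 .
\]
The bracket is positive, which completes the proof of (ii).

For (iii), we first show that $\psi$ is non-decreasing on $(0,y_1]$. Let $0<y<y_1$, let $W$ be large, and put
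\[
 P:=\frac{1-r}2(\delta_y+\delta_{-y})+\frac r2(\delta_W+\delta_{-W}),\qquad r:=\frac{1-\chi(y)}{\chi(W)-\chi(y)} .
\]
Then $S(P)=\mathbf0$, so $k_P(\mu,1)\geq k_P(0,1)$ for every $\mu$. As $W\to\infty$, $r$ has a limit smaller than $1$ and $\rho(W\pm\mu)-\rho(W)\to0$. We obtain $\rho(y+\mu)+\rho(y-\mu)\geq2\rho(y)$, and thus $\rho$ is convex on $(0,y_1]$.

Now suppose that $x:=x(w)\leq w$. By \eqref{eq:pair} and (ii), $\psi(x)=\psi(w)q/(1-q)\geq\psi(w)/\gamma$. For $y\in[x,y_1]$, we have $\psi(y)\geq\psi(x)$. For $y\in[y_1,w]$, we have $q(y)\leq q(y_1)=1/2$ and $x(y)\in[x,y_1]$, so $\psi(y)\geq\psi(x(y))\geq\psi(x)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:density}]
We begin with Result (a), writing $\psi$ for $\psi_\gamma$. For $|y|\geq\sqrt\gamma$, put $z:=-\psi(y)/\gamma$. Then $0<\gamma z^2\leq1$, with equality only at $y=\pm\sqrt\gamma$, and \eqref{eq:score} gives
\begin{equation}\label{eq:tail}
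 y=z-\frac{\gamma+1}{\gamma z},\qquad\psi(y)=-\gamma z,\qquad\chi(y)-1=-\gamma(z^2-1),\qquad\psi'(y)=-\frac{\gamma^2z^2}{\gamma+1+\gamma z^2}.
\end{equation}
These formulas show that $f_\gamma\in\mathcal F_\gamma$. At $\pm\sqrt\gamma$ we define $\psi'$ by \eqref{eq:tail}, which is the smaller of the two one-sided derivatives.

Fix $(a,b)\neq(0,0)$ and let $h(y):=(a+by)^2\psi'(y)+b^2$. We claim that there are $c,d\in\re$ for which
\[
 G(y):=h(y)+c\,\psi(y)+d\,(\chi(y)-1)
\]
is non-negative and has at most three zeros.

For $|y|<\sqrt\gamma$, $G$ equals $Q(y):=(a+by)^2+b^2+cy+d(y^2-1)$. By choosing $c$ and $d$, we can make $Q$ any polynomial of degree at most two such that
\begin{equation}\label{eq:Q}
 Q(1)+Q(-1)=2(a^2+2b^2).
\end{equation}
Put $L(z):=a+2bz$ and $D:=\gamma+1+\gamma z^2$. For $|y|\geq\sqrt\gamma$, we obtain from \eqref{eq:tail} that
\[
 h(y)+\gamma h(z)=(\gamma+1)b^2+\gamma(a+bz)^2-\frac{[\gamma z(a+bz)-(\gamma+1)b]^2}{D}=\frac{\gamma(\gamma+1)L(z)^2}{D}.
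\]
Consequently,
\begin{equation}\label{eq:G}
 G(y)=\gamma\left[\frac{\gamma+1}{D}L(z)^2-Q(z)\right],\qquad\text{where}\quad\frac{\gamma+1}D\geq\nu:=\frac{\gamma+1}{\gamma+2}.
\end{equation}

\textbf{Case 1:} $a^2<2\gamma b^2$. Take $Q=\alpha L^2$ with $\alpha:=(a^2+2b^2)/(a^2+4b^2)$. Then \eqref{eq:Q} holds and $0<\alpha<\nu$. By \eqref{eq:G}, $G$ is non-negative and has at most two zeros.

\textbf{Case 2:} $a^2\geq2\gamma b^2$. Take
\[
 Q(y)=\nu L(y)^2+\zeta(\gamma y^2-1),\qquad\zeta:=\frac{a^2-2\gamma b^2}{(\gamma-1)(\gamma+2)}\geq0,
\]
which satisfies \eqref{eq:Q}. Clearly $Q(y)\geq0$ when $\gamma y^2\geq1$. When $\gamma y^2<1$, the identity
$L(y)^2=(a^2-4b^2/\gamma)(1-\gamma y^2)+(a\gamma y+2b)^2/\gamma$ gives
\[
 \frac{Q(y)}{1-\gamma y^2}\geq\nu\left(a^2-\frac{4b^2}\gamma\right)-\zeta=\frac{(\gamma^2-2)(a^2-2b^2/\gamma)}{(\gamma-1)(\gamma+2)}\geq0 .
\]
Thus $Q$ is non-negative and not identically zero, so it has at most one zero. By \eqref{eq:G}, $G(y)\geq0$ for $|y|\geq\sqrt\gamma$. The inequality is strict for $|y|>\sqrt\gamma$: there $(\gamma+1)/D>\nu$, and $L(z)\neq0$ because $a\neq0$ and $a^2\geq4b^2/\gamma$. The claim is proved.

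Consider now a stationary point of $k_P$. After an affine transformation of $P$, we may take it to be $(0,1)$. Then $S(P)=\mathbf0$, and so $\int h\dd P=\int G\dd P>0$ for every $(a,b)\neq(0,0)$. In the coordinates $a=-\mu/\sigma$ and $b=1/\sigma-1$, the criterion is
\[
 k(a,b)=\int\rho(y+a+by)P(\mathrm dy)-\log(1+b).
\]
Let $s_j\downarrow0$, and let $(a_j,b_j)$ be unit vectors converging to $(a,b)$. In the Taylor expansion of $k(s_ja_j,s_jb_j)$, the first-order term vanishes. The remainder of the integrand, divided by $s_j^2$, is bounded uniformly in $y$ for large $j$, because $(1+y^2)\psi'(y)$ is bounded. Fatou's lemma and our convention at $\pm\sqrt\gamma$ give
\[
 \liminf_{j\to\infty}\frac{k(s_ja_j,s_jb_j)-k(0,0)}{s_j^2}\geq\frac12\int h\dd P>0 .
\]
Every stationary point is therefore a strict local minimizer.

By Lemma~\ref{lem:coercive}, $k_P$ is coercive in $(\mu,\log\sigma)$, so it has a global minimizer. The mountain pass theorem states that a coercive $C^1$ function on $\re^2$ with two strict local minimizers has a stationary point that is not a local minimizer \citep[Theorem~II.1.1]{struwe}. Hence there is only one stationary point.

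We now prove Result (b). Suppose that $\tau\geq\sqrt\gamma$. For $w\in[1,\tau]$, the solution of \eqref{eq:pair} is $x=1/w$, $q=1/(1+w^2)$. Lemma~\ref{lem:pair}(ii) forces $\tau=\sqrt\gamma$, and then $q(w)=1/(\gamma+1)$ for all $w\geq\sqrt\gamma$. For such $w$ we have $x(w)\leq1/\sqrt\gamma$, so $\psi(x(w))=x(w)$, and \eqref{eq:pair} reduces to \eqref{eq:score}. Thus $f=f_\gamma$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:rob}]
Let $I_\omega$ be the right-hand side of \eqref{eq:post} divided by $\prod_{i\in\mathrm O}f(y_i)$, and let $I_\infty$ be the function in \eqref{eq:limit}. Write $I^{\mathrm S}_\omega$ and $I^{\mathrm S}_\infty$ for their Student counterparts. By \eqref{eq:trace}, $I_\omega\to I_\infty$ and $I^{\mathrm S}_\omega\to I^{\mathrm S}_\infty$ pointwise. Under our hypotheses, Proposition~2 and Theorem~1(a) of \citet{gh} state that $\int I_\omega^{\mathrm S}\to\int I^{\mathrm S}_\infty<\infty$. The ratio of $f_\gamma$ to the Student PDF is bounded away from $0$ and $\infty$, so $I_\omega\leq C'I^{\mathrm S}_\omega$ for a constant $C'$. The generalized dominated convergence theorem gives $\int I_\omega\to\int I_\infty$, and Scheff\'e's theorem completes the proof.
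\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:clt}]
This is the standard Laplace argument, and we verify its ingredients. Put $\bt:=(\bb,\log\sigma)$ and $m_{\bt}(y,\bx):=\log\sigma+\rho((y-\bx^T\bb)/\sigma)$. Let $K_n(\bt)$ be the sample mean of $m_{\bt}$. Its expectation $K$ has the unique minimizer $\bt^*=(\bb_0,\log(\sigma_0\sigma_f))$. On compact sets, $\nabla m_{\bt}$ is bounded by a multiple of $\|\bx\|$, and it is Lipschitz with a constant that is a multiple of $\|\bx\|^2$.

By symmetry, the Hessian $\mathbf M$ of $K$ at $\bt^*$ is block diagonal. By \eqref{eq:stein}, its $\bb$-block is $\sigma_0^{-2}\E[\bX\bX^T]$. With $\tilde\chi(y):=y\tilde\psi(y)$, its remaining entry is
\[
 \E[Z\tilde\chi'(Z)]=\E[(Z^2-1)\tilde\chi(Z)]=\E[(Z^2-\sigma_f^2y_1^2)(\tilde\chi(Z)-1)],
\]
which is positive by Lemma~\ref{lem:pair}(i). So $\mathbf M$ is positive definite.

Almost surely, $K_n\to K$ uniformly on compact sets. Slabs form a Vapnik--Chervonenkis class, so Lemma~\ref{lem:coercive} applies to the empirical distribution for all large $n$, with fixed constants. For each neighbourhood $V$ of $\bt^*$ there is thus $c>0$ such that, for large $n$,
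\[
 K_n(\bt)-K_n(\bt^*)\geq c\,(1+\log N(\bb)+|\log\sigma|),\qquad\bt\notin V .
\]
The prior density of $\bt$ is at most $C\max(1,\sigma)$. The prior integral of $(1+\|\bt\|)\exp\{-n[K_n(\bt)-K_n(\bt^*)]\}$ outside $V$ is therefore exponentially small.

For almost every $(y,\bx)$, $\nabla m_{\bt}$ is differentiable at $\bt^*$. Given $\epsilon>0$, dominated convergence and the law of large numbers provide a ball $V$ such that, for large $n$ and $\bt^*+\mathbf h/\sqrt n\in V$,
\[
 \left|n[K_n(\bt^*+\mathbf h/\sqrt n)-K_n(\bt^*)]-\mathbf h^T\boldsymbol\Delta_n-\tfrac12\mathbf h^T\mathbf M\mathbf h\right|\leq\epsilon\|\mathbf h\|^2,\qquad\boldsymbol\Delta_n:=\sqrt n\,\nabla K_n(\bt^*).
\]
The vector $\boldsymbol\Delta_n$ is asymptotically normal with mean zero, and its $\bb$-block has covariance $\sigma_0^{-2}\phi_f\E[\bX\bX^T]$. Since $\epsilon$ is arbitrary and the prior is positive and continuous at $\bt^*$, the posterior mean of $\mathbf h$ is $-\mathbf M^{-1}\boldsymbol\Delta_n+o_{\mathbb P}(1)$. The result follows.
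\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $f\in\mathcal U_\gamma$. Rescaling $f$ preserves both $\mathcal U_\gamma$ and $\phi_f$, so we may assume that $\tilde\psi=\psi$. For $u>0$, define
\[
 A(u):=\int_{\{\psi\geq u\}}(\lambda y-u)_+\,g(y)\dd y,\qquad B(u):=\int_{\{\psi\geq u\}}(u-\lambda y)_+\,g(y)\dd y .
\]
Using \eqref{eq:stein} and Fubini's theorem,
\begin{align}
 2\lambda-\phi_f=\E[2\lambda Z\psi(Z)-\psi(Z)^2]&=4\int_0^\infty g(y)\int_0^{\psi(y)}(\lambda y-u)\dd u\dd y\nonumber\\
 &=4\int_0^\infty[A(u)-B(u)]\dd u=4\int_0^\infty\left[A(u)-\frac1\gamma B\left(\frac u\gamma\right)\right]\mathrm du .\label{eq:layer}
\end{align}
It suffices to bound the last integrand by $J(u)$. Letting $a\to\infty$ shows that $J(u)\geq0$, so we may assume that $A(u)>0$. The largest solution $w$ of $\psi(w)=u$ then exceeds $u/\lambda$. Take $a=x(w)$.

By Lemma~\ref{lem:pair}(ii), $w\leq(\gamma+1)/u-a$. Hence $A(u)$ is at most the first integral in the definition of $J(u)$. The second integral involves only points $y$ with $a\leq y<u/(\gamma\lambda)$. These lie in $[x(w),w]$, where $\psi\geq u/\gamma$ by Lemma~\ref{lem:pair}(iii). Hence $B(u/\gamma)$ is at least the second integral.
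\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:frontier}]
We start with Result (a). The upper bound holds because the Cauchy PDF is well posed. For the lower bound, apply Theorem~\ref{thm:lower} with $\gamma=1$ and $\lambda=9/4$, and write $b=2/u-a$. The expression maximized in $J(u)$ is non-positive if $b\leq u/\lambda$, and it is non-increasing in $a$ for $a\geq u/\lambda$. If $a\leq u/\lambda\leq b$, it equals $\int_a^b(\lambda y-u)g(y)\dd y$. Therefore
\[
 J(u)\leq J_1(u):=\max_{h\geq0}\int_{1/u-h}^{1/u+h}(\lambda y-u)g(y)\dd y .
\]
The derivative of this integral in $h$ has the sign of $1/u-u/\lambda-h\tanh(h/u)$. So $J_1(u)=0$ for $u\geq3/2$. For $0<u<3/2$, with $\Phi$ the standard normal distribution function,
\[
 J_1(u)=\lambda[g(a)-g(b)]-u[\Phi(b)-\Phi(a)],\qquad a=\frac1u-h,\quad b=\frac1u+h,\quad h\tanh\frac hu=\frac1u-\frac u\lambda .
\]
This function extends continuously to $[0,3/2]$, with $J_1(0)=\lambda g(0)$. Its values, rounded upwards, are as follows.
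\begin{center}
\begin{tabular}{lcccccccc}
\toprule
$u$ & 0 & 0.1 & 0.2 & 0.3 & 0.4 & 0.5 & 0.6 & 0.7\\
$J_1(u)$ & 0.898 & 0.849 & 0.802 & 0.756 & 0.712 & 0.670 & 0.623 & 0.563\\
\midrule
$u$ & 0.8 & 0.9 & 1.0 & 1.1 & 1.2 & 1.3 & 1.4 & 1.5\\
$J_1(u)$ & 0.489 & 0.405 & 0.318 & 0.233 & 0.155 & 0.086 & 0.031 & 0\\
\bottomrule
\end{tabular}
\end{center}
The trapezoidal sum of these values is $0.7141$.

To control the quadrature error, fix $u\in(0,3/2)$ and the corresponding $a$ and $b$. Near $u$, the function $F(s):=\int_a^{2/s-a}(\lambda y-s)g(y)\dd y$ satisfies $F\leq J_1$, with equality at $u$. Differentiating twice gives
\[
 -F''(u)=9u^{-4}g(b)\left(b^2-1-\tfrac{13}9ub\right).
\]
If $u\geq1$, this is at most $9b^2g(b)\leq18g(\sqrt2)<4$. If $u\leq1$, then $h\geq1/u-u/\lambda$ implies $ub\geq14/9$, and so
\[
 -F''(u)\leq9\left(\tfrac9{14}\right)^4b^4(b^2-3)_+\,g(b)<4,
\]
because $b^4(b^2-3)g(b)$ is maximal at $b^2=(9+\sqrt{33})/2$, where it is less than $2.4$. The continuous function $J_1(u)+2u^2$ is thus touched from below, at every point of $(0,3/2)$, by a function with positive second derivative. It is therefore convex, and its trapezoidal sum bounds its integral. The trapezoidal error for $2u^2$ is $0.005$, so $\int J_1\leq0.7191$. Hence $\phi^*(1)\geq4.5-4\times0.7191>1.62$.

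\medskip
We prove Results (b) and (c) together, in four steps, for $\gamma\geq4$. In the first three steps, $f=f_\gamma$, $\lambda:=\sigma_f^{-2}$, $t:=\sqrt{\gamma/\lambda}$ and $\kappa:=\gamma/(\gamma+2)$. By \eqref{eq:tail},
\begin{equation}\label{eq:slope}
 \tilde\psi(y)=\lambda y\quad\text{on }[0,t],\qquad-\kappa\lambda\leq\tilde\psi'(y)<0\quad\text{on }(t,\infty).
\end{equation}

\textbf{Step 1: the scale.} For $s>0$, let $e_1(s):=\E[(Z^2-s^2)_+]$ and $e_2(s):=\E[(|Z|-s)_+^2]$. Changes of variables give
\[
 e_1(s)=4g(s)\int_0^\infty\frac{v\ee^{-v}}{\sqrt{s^2+2v}}\dd v,\qquad e_2(s)=2g(s)\int_0^\infty v^2\ee^{-sv-v^2/2}\dd v,
\]
so $e_1/g$ and $e_2/g$ are decreasing. Also, $e_1(s)=2[sg(s)+(1-s^2)\Phi(-s)]$ and $e_2(s)=2[(1+s^2)\Phi(-s)-sg(s)]$, which are less than $0.11$ and $0.017$ at $s^2=7/2$. With $t_0^2:=\gamma-1/2$, it follows that
\begin{equation}\label{eq:e}
 e_1(t_0)\leq0.11\,\ee^{-(\gamma-4)/2}<\frac1{2\gamma},\qquad e_2(t_0)\leq0.017\,\ee^{-(\gamma-4)/2}.
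\end{equation}
We have $\min(y^2,\gamma)\leq\chi(y)\leq y^2$ and $\E\chi(\sqrt\lambda Z)=1$. Therefore $\lambda\geq1$ and
\[
 1\geq\gamma\,\E\min(Z^2/t^2,1)=\gamma(1-e_1(t))/t^2 .
\]
The right-hand side decreases in $t$, and it exceeds $1$ at $t_0$ by \eqref{eq:e}. We conclude that
\begin{equation}\label{eq:t}
 \gamma-\tfrac12\leq t^2\leq\gamma,\qquad1\leq\lambda\leq\tfrac87,\qquad\gamma-t^2\leq\gamma e_1(t_0)=O(\gamma\ee^{-\gamma/2}).
\end{equation}

\textbf{Step 2: near-optimality.} Apply Theorem~\ref{thm:lower} with this $\lambda$. Put $a_u:=u/(\gamma\lambda)$ and $b_u:=(\gamma+1)/u-a_u$. By \eqref{eq:score}, the set $\{\tilde\psi\geq u\}$ equals $[u/\lambda,b_u]$ if $u\leq\lambda t$. If $u>\lambda t$, it is empty and $b_u<u/\lambda$. For this score, $B=0$, and $A(u)$ is the value at $a=a_u$ of the expression maximized in $J(u)$. Thus \eqref{eq:layer} gives
\[
 \phi_{f_\gamma}-\phi^*(\gamma)\leq4\int_0^\infty[J(u)-A(u)]\dd u .
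\]
Values $a>a_u$ do not improve on $a_u$. Writing $a=a_u-d$ and using $g\geq g(a_u)$ on $[0,a_u]$, we find
\begin{equation}\label{eq:gain}
 J(u)-A(u)\leq\sup_{d\geq0}\left\{\int_{b_u}^{b_u+d}(\lambda y-u)_+\,g(y)\dd y-\frac{\lambda g(a_u)}{2\gamma}d^2\right\}.
\end{equation}

Suppose first that $u>\lambda t$. The integral in \eqref{eq:gain} is at most $\lambda g(u/\lambda)d^2/2$, and
\[
 \frac{g(u/\lambda)}{g(a_u)}\leq\exp\left\{-\frac{t^2}2\left(1-\frac1{\gamma^2}\right)\right\}\leq\exp\left\{-\frac{15}{32}\left(\gamma-\frac12\right)\right\}\leq\frac1\gamma .
\]
So the supremum is $0$.

Suppose next that $u\leq\lambda t$. Then $a_u\leq t/\gamma\leq1/2$, and $u=\tilde\psi(b_u)$ with $b_u=t+v/t$ for some $v\geq0$. For $y\geq b_u$, \eqref{eq:slope} gives $\lambda y-u\leq(1+\kappa)\lambda(y-t)$, while $g(y)\leq g(t)\ee^{-t(y-t)}$. The integrand in \eqref{eq:gain} is thus at most $(1+\kappa)\lambda g(t)R(v)/t$, where $R(v):=\sup_{s\geq v}s\ee^{-s}$. Maximizing over $d$,
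\[
 J(u)-A(u)\leq\frac{\gamma\lambda(1+\kappa)^2g(t)^2}{2t^2g(1/2)}\,R(v)^2 .
\]
Since $|\mathrm du/\mathrm dv|\leq\kappa\lambda/t$ and $\int_0^\infty R(v)^2\dd v=9/(4\ee^2)$, we obtain
\begin{equation}\label{eq:gap}
 \phi_{f_\gamma}-\phi^*(\gamma)\leq\frac{9}{2\ee^2}\,\frac{\kappa(1+\kappa)^2}{\sqrt\gamma}\,\frac{\lambda^{7/2}g(t)^2}{g(1/2)} .
\end{equation}
Now $\kappa(1+\kappa)^2/\sqrt\gamma\leq4\sqrt\gamma/(\gamma+2)\leq4/3$. By \eqref{eq:t}, $\lambda\leq8/7$ and $g(t)^2\leq\ee^{1/2-\gamma}/(2\pi)$. The right-hand side of \eqref{eq:gap} is therefore less than $0.97\,\ee^{-\gamma}$. With Theorem~\ref{thm:density}(a), this proves the first two inequalities in Result (b).

\textbf{Step 3: the variance for $f_\gamma$.} By \eqref{eq:stein}, $1-1/\phi_f=\min_c\E[(c\tilde\psi(Z)-Z)^2]$. Taking $c=1/\lambda$ and using \eqref{eq:slope}--\eqref{eq:t},
\begin{equation}\label{eq:upper}
 1-1/\phi_{f_\gamma}\leq4e_2(t)\leq0.068\,\ee^{-(\gamma-4)/2}.
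\end{equation}
Equation \eqref{eq:stein} also gives
\[
 \phi_{f_\gamma}-1=2\int_t^\infty(\lambda y-\tilde\psi(y))^2g(y)\dd y-(\lambda-1)^2,
\]
and $(\lambda-1)^2=O(\ee^{-\gamma})$ by \eqref{eq:t}. Substitute $y=t+v/t$. For fixed $v$, \eqref{eq:tail} shows that $\tilde\psi'\to-1$ uniformly on $(t,t+v/t]$ as $\gamma\to\infty$. Hence $t(\lambda y-\tilde\psi(y))\to2v$, and this quantity is at most $2\lambda v$. By dominated convergence, and because $\gamma-t^2\to0$,
\[
 \phi_{f_\gamma}-1\sim\frac{2g(t)}{t^3}\int_0^\infty4v^2\ee^{-v}\dd v\sim\frac{16}{\sqrt{2\pi}}\,\gamma^{-3/2}\ee^{-\gamma/2}.
\]
By Step 2, the same equivalence holds for $\phi^*(\gamma)-1$.

\textbf{Step 4: the variance for the Student PDF.} Here $\tilde\psi(y)=(\gamma+1)y/(r+y^2)$ with $r:=\gamma\sigma_f^2$. It satisfies
\[
 \tilde\psi'(y)=\frac{\gamma+1-y\tilde\psi(y)}r-\frac{2\tilde\psi(y)^2}{\gamma+1},\qquad y^3\tilde\psi(y)=(\gamma+1)y^2-ry\tilde\psi(y).
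\]
Taking expectations and using \eqref{eq:stein}, we get, for every $\gamma\geq1$,
\begin{equation}\label{eq:student}
 \phiS(\gamma)=\frac{\gamma+1}2\left(\frac\gamma r-1\right),\qquad\E[Z^3\tilde\psi(Z)]=\gamma+1-r .
\end{equation}
Let $\epsilon:=\phiS(\gamma)-1=\E[(\tilde\psi(Z)-Z)^2]$. The variable $Z^3-3Z$ is orthogonal to $Z$ and has second moment $6$. The Cauchy--Schwarz inequality and \eqref{eq:student} thus give
\[
 6\epsilon\geq(r-\gamma+2)^2=\left(\frac{6-2\epsilon(\gamma-2)}{\gamma+3+2\epsilon}\right)^2 .
\]
If $\epsilon\leq4/(\gamma+3)^2$, the numerator is at least $5.6$ and the denominator is at most $1.03(\gamma+3)$. This yields $\epsilon>4.9/(\gamma+3)^2$, a contradiction. Therefore
\[
 1-1/\phiS(\gamma)>\frac4{(\gamma+3)^2+4}.
\]
This bound equals $4/53>0.068$ at $\gamma=4$, and its logarithmic derivative exceeds $-1/2$. Comparison with \eqref{eq:upper} completes the proof of Result (b).

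Finally, $\E[Z^2/(r+Z^2)]=1/(\gamma+1)$ implies that $r\to\infty$ as $\gamma\to\infty$. By \eqref{eq:student},
\[
 \gamma+1-r=\frac{\E[Z^4/(r+Z^2)]}{\E[Z^2/(r+Z^2)]}\to3 .
\]
So $\gamma(\tilde\psi(y)-y)=\gamma y(\gamma+1-r-y^2)/(r+y^2)$ converges to $3y-y^3$ and is dominated by a polynomial. It follows that $\gamma^2\epsilon\to6$, which completes the proof of Result (c).
\end{proof}

\section{Details of the numerical values in Section~\ref{sec:eff}}\label{sec:num}

For the Student PDF, the scale equation reads $\sqrt r\,\Phi(-\sqrt r)/g(\sqrt r)=\gamma/(\gamma+1)$, as in Theorem~2(a) of \citet{gh}. Its solutions for $\gamma=1,2,4,10$ are $\sqrt r\approx0.612$, $1.036$, $1.662$ and $2.902$. The values of $\phiS(\gamma)$ then follow from \eqref{eq:student}.

For $f_\gamma$, we solved $\E\chi(\sqrt\lambda Z)=1$ approximately, obtaining $t\approx1.14$, $1.91$ and $3.16$ for $\gamma=2,4,10$. By \eqref{eq:score}, $\psi_\gamma^2=\chi-(\gamma+1)(\chi-\gamma)_+$, so
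\[
 \phi_{f_\gamma}=\lambda\left\{1-(\gamma+1)\,\E[(\chi(\sqrt\lambda Z)-\gamma)_+]\right\}.
\]
The expectation is approximately $0.075$ for $\gamma=2$ and $0.0114$ for $\gamma=4$. For $\gamma=10$ we used the integral in Step~3 above. At $\gamma=4$, the right-hand side of \eqref{eq:gap} is approximately $0.009$. These values are numerical approximations, and none of the proofs uses them.

\end{document}
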